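# Following Maximum Likelihood Can Cost (Almost) the Square of Reaching It

Claude

*Autonomous unpublished manuscript*

## Abstract

"Noisier" Noise Contrastive Estimation (N²CE) approximates the whole optimization trajectory of maximum likelihood once its noise magnitude $M$ is large. We determine what this property costs. We study exponential families with Fisher condition number at most $\kappa$, trained by gradient ascent from the noise distribution with step size at most the inverse of the Fisher upper bound. The noise is available only through samples.

Let $D$ be the KL divergence of the data from the noise. For fixed $\kappa$, dimension and step size, $e^{(1+o(1))D}$ samples locate the endpoint of training as $D\to\infty$. For large $\kappa$, the worst-case cost of following the trajectory is instead
$$\exp\Big[\Big(2-\frac{\pi^2}{\log\kappa}+O\Big(\frac{\log\log\kappa}{\log^2\kappa}\Big)\Big)D\Big].$$
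N²CE attains this, no estimator needs fewer samples, and N²CE needs $M$ this large at every batch size. When $\kappa\gg D\ge1$, a second obstruction appears: even constant relative accuracy can require $e^{\Omega(\sqrt{\kappa D})}$ samples. All our hard instances are two-dimensional.

## 1 Introduction

Noise Contrastive Estimation (NCE) learns the ratio between a target $q_*$ and a noise distribution $q_0$ by classifying their samples (Gutmann & Hyvärinen, 2012). Its best-known weakness is the *density chasm*: estimates deteriorate when $D=\mathrm{KL}(q_*\|q_0)$ is large (Rhodes et al., 2020). Yu et al. (2024) respond by giving the noise a virtual weight $M$. They show that the gradient of the resulting N²CE objective tends to that of Maximum Likelihood Estimation (MLE). Their central point is that this connects the two *trajectories*, whereas classical theory connects only the final estimators.

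The price of this stronger connection was left open. Their convergence theorem asks for an unspecified large $M$, and their finite-sample bound has constants that depend on the density ratio. The natural guess is $e^D$, the sample size for importance sampling from $q_0$ to $q_*$ (Chatterjee & Diaconis, 2018; see also Block & Shetty, 2026). Training starts at $q_0$ and improves the likelihood at every step, so one expects the endpoint to be the hardest model along the way.

We show that this guess is wrong. The MLE trajectory can pass through models almost twice as far from the noise as the data are, in regions that neither sample visits.

Our **contributions**, in the exponential-family setting of Sec. 2, are the following.

i) *Upper bounds.* No iterate is farther than $(2-(\pi^2-o(1))/\log\kappa)D$ from the noise, in any dimension. This gives explicit values of $M$ and of the batch size at which N²CE follows MLE.

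ii) *Lower bounds.* A family built on a logarithmic spiral shows that both $2$ and $\pi^2$ are optimal, for every sample-based estimator, when $\kappa$ is large and fixed and $D\to\infty$. On the same family the endpoint costs only $\exp(O(D/\log^3\kappa))$ samples. A second family shows that for large $\kappa$ the trajectory can be exponentially expensive even when $D=1$.

## 2 Background

**Maximum Likelihood Estimation (MLE).** For a statistic $T$ with values in $\mathbb R^d$, let
$$p_\theta=e^{\langle\theta,T\rangle-A(\theta)}q_0,\qquad q_*=p_{\theta^*}.$$
We call this a *$\kappa$-problem* if $A$ is finite and the Fisher information satisfies
$$\kappa^{-1}I\preceq\nabla^2A(\theta)=\operatorname{Cov}_{p_\theta}(T)\preceq I\qquad\text{for all }\theta\in\mathbb R^d.$$
The upper bound $I$ only fixes the scale of $T$.

Write $B_f(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$, so that $\mathrm{KL}(p_\theta\|p_{\theta'})=B_A(\theta',\theta)$. Put $F(\theta)=\mathrm{KL}(q_*\|p_\theta)$ and $K(\theta)=\mathrm{KL}(p_\theta\|q_0)$. Since $F-A$ is affine,
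$$K(\theta)=D-F(\theta)+\langle\nabla F(\theta),\theta\rangle. \tag{1}$$

The *MLE trajectory* with step size $\eta\in(0,1]$ is
$$\theta_0=0,\qquad\theta_{k+1}=\theta_k-\eta\nabla F(\theta_k).$$
The update is a $(1-\eta/\kappa)$-contraction and does not increase $F$. The *MLE curve* $\mathcal C$ is the closure of the polygon through the iterates. The *depth* of the trajectory is $H=\sup_kK(\theta_k)\ge D$.

**"Noisier" NCE (N²CE).** A batch consists of independent samples $X_1,\dots,X_n\sim q_*$ and $Y_1,\dots,Y_n\sim q_0$. With $r=e^{\langle\theta,T\rangle-c}$, the objective of Yu et al. is
$$\widehat{\mathcal L}_M(\theta,c)=\frac1n\sum_i\log\frac{r(X_i)}{M+r(X_i)}+\frac Mn\sum_i\log\frac{M}{M+r(Y_i)}.$$
We fit the log-normalizer $c$ at every step, and set $\widehat F_M(\theta)=-\max_c\widehat{\mathcal L}_M(\theta,c)$. This function is smooth and convex.

Let $a_i=M/(M+r(X_i))$ and $b_i=Mr(Y_i)/(M+r(Y_i))$. The optimal $c$ is the unique solution of $\sum_ia_i=\sum_ib_i$, and at that value
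$$-\nabla\widehat F_M(\theta)=\frac1n\sum_ia_iT(X_i)-\frac1n\sum_ib_iT(Y_i). \tag{2}$$
The N²CE iterates are $\hat\theta_0=0$ and $\hat\theta_{k+1}=\hat\theta_k-\eta\nabla\widehat F_M(\hat\theta_k)$, with a fresh batch at each step.

**Estimators.** An estimator is any randomized function of samples from $q_*$ and $q_0$. Like N²CE, it can evaluate $T$, but it is given neither $A$ nor the density of $q_0$. Our sample lower bounds ask it only to approximate $\mathcal C$ in Hausdorff distance. They therefore cannot be avoided by traversing the curve at a different speed.

## 3 The Cost of Following Maximum Likelihood

### 3.1 Depth of the Trajectory

**Theorem 3.1 (Overshoot).** *For every $\kappa$-problem and every $\eta\in(0,1]$,*
$$H\le\gamma_+(\kappa)D,\qquad\gamma_+(\kappa)=1+\exp\Big(-\frac{\pi^2}{\log\kappa+202}\Big).$$

*Sketch of Proof.* By (1), a depth near $2D$ requires the iterates to turn around and head back toward their start at almost full speed. Convexity charges for turning. The loss in log-speed is at least the integral of the squared turning rate per logarithmic length scale. Only about $\log\kappa$ scales are available, so a turn through $\pi$ costs about $\pi^2/\log\kappa$. The full proof is in Appx. B.1.

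**Remark.** If $d=1$, or if $A$ is quadratic, each (eigen)coordinate of $\theta_k$ moves monotonically to its limit. Then $\langle\nabla F(\theta_k),\theta_k\rangle\le0$ and $H=D$. Gaussian location families trained from the noise therefore cannot show the overshoot.

### 3.2 Sufficient Noise Magnitude

**Theorem 3.2 (Trajectory and endpoint).** *There is an absolute constant $C$ such that the following holds for every $\kappa$-problem and $\eta\in(0,1]$. Let $\varepsilon,\delta\in(0,1)$, $J\ge1$ and $\ell=\log\frac{2d\kappa(1+D)J}{\varepsilon\delta}$.*

*(a) If $\log\min(M,n)\ge H+C(\sqrt{\kappa D\ell}+\ell)$, then $\max_{k\le J}\|\hat\theta_k-\theta_k\|\le\varepsilon$ with probability at least $1-\delta$.*

*(b) If $\log\min(M,n)\ge D+C(\sqrt{\kappa D\ell}+\ell)$, then with probability at least $1-\delta$, $\widehat F_M$ has a minimizer and all its minimizers are within $\varepsilon$ of $\theta^*$.*

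**Remark.** Take $J=\lceil(\kappa/\eta)\log(2+\sqrt{2\kappa D}/\varepsilon)\rceil$. From step $J$ on, the MLE iterates are within $\varepsilon$ of $\theta^*$. So (a) recovers all of $\mathcal C$ to Hausdorff distance $3\varepsilon$, using $nJ$ samples from each distribution. The proof is in Appx. B.2.

### 3.3 Necessary Noise Magnitude

**Proposition 3.3 (Bias floor).** *In a $\kappa$-problem, fix $\theta\ne0$, $M\ge1$ and any batch size $n$. With probability at least $3/4$,*
$$\inf_{\theta'}\|\nabla\widehat F_M(\theta')-\nabla F(\theta)\|\ \ge\ \frac{K(\theta)-\max(D,\log M)-3}{\|\theta\|}-8 .$$

**Remark.** If $K(\theta)$ is well above both $D$ and $\log M$, the MLE gradient at $\theta$ is far from the N²CE gradient at *every* parameter. More samples do not help. The proof is in Appx. B.3.

## 4 Hard Instances

We now ask two questions. (i) Can any estimator improve on the exponent $\gamma_+$? (ii) Is the term $\sqrt{\kappa D}$ in Theorem 3.2(a) needed? Throughout this section the sample space is $\mathbb R^2$ and $T(y)=y$.

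### 4.1 A Spiral

**Theorem 4.1 (Optimality of $2$ and $\pi^2$).** *There are absolute constants $\kappa_0,C_0$ with the following property. Fix $\kappa\ge\kappa_0$ and $\eta\in(0,1]$, and let*
$$\gamma_-(\kappa)=2-\frac{\pi^2}{\log\kappa}-C_0\frac{\log\log\kappa}{\log^2\kappa}>1 .$$
*There is $c_0=c_0(\kappa,\eta)>0$ such that, for all large $D$, there are two $\kappa$-problems with log-concave noise, the same $\theta^*$, and $\mathrm{KL}(q_*\|q_0)\in[(1-o(1))D,D]$, for which the following hold.*

*(a) Any estimator using at most $e^{\gamma_-D}$ samples from each distribution has, on one of the two problems, Hausdorff error at least $c_0\sqrt D$ with probability at least $1/2-o(1)$.*

*(b) On the first problem, if $1\le M\le e^{\gamma_-D}$, then for every batch size, $\max_{k\le1/c_0}\|\hat\theta_k-\theta_k\|\ge c_0\sqrt D$ with probability at least $3/4$.*

*(c) On both problems, $\mathrm{KL}(q_0\|q_*)\le C_0D/\log^3\kappa$.*

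*Sketch of Proof.* We build a convex function whose gradient curve makes nearly half a turn of a logarithmic spiral, and realize it as a rescaled log-partition function. A small bump at the deepest iterate deflects the trajectory. By convex duality, the bump alters $q_0$ and $q_*$ only where both are exponentially small. See Appx. B.4.

**Remark (the endpoint is cheap).** Exchange the two samples and replace $(T,c)$ by $(-T,-c)$. This gives another $\kappa$-problem with the same $\theta^*$, and it turns $\widehat{\mathcal L}_M$ into $M\widehat{\mathcal L}_{1/M}$. By (c) and Theorem 3.2(b), a *quieter* NCE with $n=1/M=\lceil\exp(2C_0D/\log^3\kappa)\rceil$ estimates $\theta^*$ consistently as $D\to\infty$. The trajectory can thus cost an arbitrarily large power of what the endpoint costs. Part (a) holds even if $\theta^*$ is revealed.

**Remark (choosing $M$).** From a mean-squared-error bound, Yu et al. recommend $M\le C\sqrt n$. Under that cap, (b) shows that following MLE needs $n\ge e^{2\gamma_-D}/C^2$, nearly $e^{4D}$. For high-probability tracking, $M=n=e^{(\gamma_++o(1))D}$ suffices.

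### 4.2 A Hidden Wall

The constant $c_0$ above is small. In the next example the error is a fixed fraction of the distance from start to finish, and no chasm is needed.

**Theorem 4.2 (Hardness without a chasm).** *Let $D\ge1$, $\kappa\ge15000D$ and $\eta\in(0,1]$. There are two $\kappa$-problems with divergence $D$, the same $\theta^*$ and the same ratio function $q_*/q_0$, with the following property. Any estimator using at most $\frac16\exp(\sqrt{\kappa D}/62)$ samples from each distribution has, on one of them, Hausdorff error at least $\|\theta^*\|/25$ with probability at least $1/3$.*

*Sketch of Proof.* The MLE curve of an anisotropic Gaussian bows away from the segment $[0,\theta^*]$. An exponentially rare mixture component acts as a wall that cuts off the bow. See Appx. B.5.

### 4.3 The Resulting Sample Complexity

Let $n^\star$ be the least number of samples from each distribution with which some estimator recovers $\mathcal C$ to Hausdorff distance $1$. We require success probability $3/4$ on every planar $\kappa$-problem of divergence at most $D$. Theorems 3.1, 3.2, 4.1 and 4.2 give the following.

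**Corollary 4.3.** *Fix $\eta\in(0,1]$. For fixed $\kappa\ge\kappa_0$ and $D\to\infty$,*
$$\gamma_-(\kappa)-o(1)\le\frac{\log n^\star}{D}\le\gamma_+(\kappa)+o(1),$$
*and both $\gamma_\pm$ equal $2-\pi^2/\log\kappa+O(\log\log\kappa/\log^2\kappa)$. For $D\ge1$ and $\kappa\ge15000D$,*
$$\sqrt{\kappa D}/62-2\le\log n^\star\le O_\eta\big(\sqrt{\kappa D\log\kappa}\big).$$
*N²CE attains both upper bounds.*

## 5 Conclusion

In well-conditioned exponential families, N²CE follows the MLE trajectory with an essentially optimal worst-case exponent. That exponent is nearly twice the one that suffices for the endpoint, so trajectory-wise agreement is a much stronger requirement than accurate ratio estimation. Our results concern fixed noise accessed through samples. They do not cover adaptive noise or nonlinear parameterizations, and a factor $\sqrt{\log\kappa}$ remains open in the exponent of the second regime.

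## A Related Work

**Noise contrastive estimation.** The large-noise limit was studied by Gutmann & Hyvärinen (2012) and Mnih & Teh (2012). Fithian & Hastie (2013) give background samples a large virtual weight and recover the Monte Carlo likelihood estimate. The trajectory viewpoint is due to Yu et al. (2024). Liu et al. (2021), Lee et al. (2022) and Chehab et al. (2023) prove exponential lower bounds on the iteration count or asymptotic error of particular contrastive estimators. Our sample lower bounds cover all estimators, and they hold on problems whose endpoint is comparatively easy.

**Importance sampling.** Chatterjee & Diaconis (2018) identify the threshold $e^{\mathrm{KL}}$ for one target with a concentrated log-ratio. Lemma B.2 adapts their truncation argument, and Theorem 3.2(b) is the N²CE counterpart of their upper bound. Block & Shetty (2026) give matching bounds for estimating one partition function. Lower bounds based on an unseen rare event, as in Theorem 4.2, appear there and in McAllester & Stratos (2020). In these works the target is given. Here the targets are generated by an optimizer, and the task is to find how hard they can be.

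**Convex gradient curves.** Such curves are known to spiral (Daniilidis et al., 2008). Durand-Cartagena & Lemenant (2018) discuss logarithmic spirals, and Gupta et al. (2019) bound path lengths. Ye & Liu (2026) bend trajectories to prove step-size lower bounds. For the same purpose, Jeong & Hong (2026) turn a gradient over many scales at an inverse-logarithmic cost in norm, which is the construction closest to our spiral. We are not aware of an earlier form of Theorem 3.1 or of its sharp constant. Our interpolation step is the method of Taylor et al. (2017).

## B Detailed Derivations and Proofs

### B.1 Proof of Theorem 3.1

Let $f$ be $C^2$ with $\kappa^{-1}I\preceq\nabla^2f\preceq I$. Let $v_j=-\nabla f(x_j)$ and $x_{j+1}=x_j+\eta v_j$. Since $\eta\le1$, the standard inequality for smooth convex functions (Nesterov, 2004, Thm. 2.1.5) gives
$$f(x_i)\ge f(x_j)-\langle v_j,x_i-x_j\rangle+\tfrac\eta2\|v_i-v_j\|^2. \tag{3}$$
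Put $\sigma=\gamma_+(\kappa)-1$.

**Lemma B.1.** *For every $x_0$ and $k\ge0$, $\ -\langle v_k,x_k-x_0\rangle\le\sigma\eta\sum_{j<k}\|v_j\|^2$.*

*Proof.* We may assume $k\ge1$ and $v_k\ne0$. Replacing $f$ by $f(t\,\cdot)/t^2$, we may assume $\|v_k\|=1$.

We have $v_{j+1}=(I-\eta W_j)v_j$, where $W_j$ is an averaged Hessian. Since $\kappa^{-1}I\preceq W_j\preceq I$ and $W_j^2\preceq W_j$,
$$\|v_j\|-\|v_{j+1}\|\ge\frac\eta\kappa\|v_j\|,\qquad\|v_{j+1}-v_j\|^2\le\eta\big(\|v_j\|^2-\|v_{j+1}\|^2\big). \tag{4}$$
Set $v(u)=v_j$ on $[j\eta,(j+1)\eta)$. For $0\le u<k\eta$, define
$$y(u)=\int_u^{k\eta}v,\qquad E(u)=\int_u^{k\eta}\|v\|^2,\qquad\rho=\|y\|.$$

**Convexity constraint.** With $h_j=f(x_j)-\frac\eta2\|v_j\|^2$, inequality (3) becomes
$$h_i\ge h_j-\langle v_j,x_{i+1}-x_{j+1}\rangle .$$
In particular $h_{j-1}-h_j\ge\eta\|v_j\|^2$. Hence, for $j<k$,
$$\langle v_j,x_k-x_{j+1}\rangle\ge h_j-h_{k-1}\ge\eta\sum_{j<i<k}\|v_i\|^2 .$$
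Adding the remaining part of step $j$ to both sides gives
$$\langle v(u),y(u)\rangle\ge E(u)>0. \tag{5}$$

So $S=E/\rho$ is well defined, and $S\ge1$ because $\|v\|\ge1$. Let $\Gamma=\log S(0)$, and let $\Phi\in[0,\pi]$ be the angle between $y(0)$ and $v_k$. We claim
$$\Gamma\ge\Phi^2/(\log\kappa+200). \tag{6}$$
This is immediate if $\Gamma>1/20$, so assume $\Gamma\le1/20$.

**Cost of turning.** Let $\psi$ be the angle between $v$ and $y$, and let $\hat y=y/\rho$. By (5), $\psi<\pi/2$. Away from the breakpoints,
$$-(\log\rho)'=\frac{\|v\|\cos\psi}\rho,\qquad\|\hat y'\|=\frac{\|v\|\sin\psi}{\rho},\qquad-(\log E)'\ge\frac{\|v\|}{\rho\cos\psi},$$
where the last bound uses (5). Therefore
$$-(\log S)'\ \ge\ \frac{\|\hat y'\|^2}{-(\log\rho)'}\ \ge\ 0 .$$

Let $m=\max(0,k-\lceil1/\eta\rceil)$, $u_1=m\eta$ and $a=\log S(u_1)\in[0,\Gamma]$. By Cauchy–Schwarz,
$$\angle\big(y(0),y(u_1)\big)^2\le(\Gamma-a)\log\frac{\rho(0)}{\rho(u_1)}. \tag{7}$$

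**The last unit of time.** Let $\tau=k\eta-u_1\in(0,2]$, $\bar v=y(u_1)/\tau$ and $Q=E(u_1)/\tau$. Since $\|\bar v\|\le\sqrt Q$, we have $e^a=Q/\|\bar v\|\ge\sqrt Q$.

By (4) and Cauchy–Schwarz, $\|v_j-v_k\|^2\le2(\|v_j\|^2-1)$ for $m\le j<k$. Averaging over $j$ gives
$$\|\bar v-v_k\|^2\le2(e^{2a}-1)\le5a\le1/4 .$$
Thus $\|\bar v\|\ge1/2$ and $\angle(y(u_1),v_k)^2\le(\pi/2)^2\cdot5a\le13a$.

**Number of scales.** Let $\lambda(u)=\int_u^{k\eta}\|v\|\ge\rho(u)$. By (4), $\|v(u)\|\ge1+\lambda(u)/\kappa$, so $E(0)\ge\lambda(0)+\lambda(0)^2/(2\kappa)$. Hence $e^\Gamma\ge1+\rho(0)/(2\kappa)$, and so $\rho(0)\le\kappa/2$.

If $m>0$, then $\tau\ge1$ and $\rho(u_1)\ge1/2$. If $m=0$, then $u_1=0$. In both cases the logarithm in (7) is at most $\log\kappa$. Consequently
$$\Phi\le\sqrt{(\Gamma-a)\log\kappa}+\sqrt{13a}\le\sqrt{\Gamma(\log\kappa+13)},$$
which proves (6).

**Conclusion.** We have $-\langle v_k,y(0)\rangle=-E(0)e^{-\Gamma}\cos\Phi$. This is positive only if $\Phi=\pi-\beta$ with $\beta<\pi/2$. In that case $\cos\beta\le e^{-\beta^2/2}$, and
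$$\frac{\beta^2}2+\frac{(\pi-\beta)^2}{\log\kappa+200}\ge\frac{\pi^2}{\log\kappa+202}.$$
So $-\langle v_k,y(0)\rangle\le\sigma E(0)$. ∎

*Proof of Theorem 3.1.* Take $f=F$ and $k\ge1$. By (3), $F(\theta_j)-F(\theta_{j+1})\ge\frac\eta2(\|v_j\|^2+\|v_{j+1}\|^2)$. Summing over $j\ge0$ gives
$$D\ge\frac\eta2\|v_0\|^2+\eta\sum_{j\ge1}\|v_j\|^2\ge\sqrt2\,\eta\|v_0\|\|v_k\|+\eta\sum_{1\le j<k}\|v_j\|^2 .$$
Apply Lemma B.1 to the trajectory started at $\theta_1$, and use $\sigma>1/\sqrt2$:
$$-\langle v_k,\theta_k\rangle\le\eta\|v_0\|\|v_k\|+\sigma\eta\sum_{1\le j<k}\|v_j\|^2\le\sigma D .$$
Now (1) gives $K(\theta_k)\le(1+\sigma)D$. ∎

### B.2 Proof of Theorem 3.2

Adding a constant vector to $T$ changes neither $p_\theta$ nor $\widehat F_M$. In this subsection and the next we assume $\mathbb E_{q_*}T=0$. Then $F=A+D$.

**Lemma B.2 (One gradient).** *Let $\|\theta\|,\|\theta^*\|\le R$, $S^2=1+d+4R^2$, $0<\xi\le1/(64S^2)$ and $t=4\log(1/\xi)$. Suppose*
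$$\log\min(M,n)\ge\max(K(\theta),D)+R\sqrt{2t}+t .$$
*Then $\|\nabla\widehat F_M(\theta)-\nabla F(\theta)\|\le64S^2\xi$ with probability at least $1-\xi$.*

*Proof.* Let $\rho=p_\theta/q_0$ and $U=(1,T)$. Under both $p_\theta$ and $q_*$, we have $\mathbb E\|U\|^2\le S^2$. Under both, $\log\rho$ is sub-Gaussian with variance proxy $R^2$, because $\nabla^2A\preceq I$. Its means are $K(\theta)$ and $D-F(\theta)\le D$ respectively.

Put $Q=\exp(\max(K(\theta),D)+R\sqrt{2t})$. Then $\{\rho>Q\}$ has probability at most $\xi^4$ under both laws, and $Q/\min(M,n)\le\xi^4$.

Write $\mathbb E_X,\mathbb E_Y$ for the two sample averages, and let $\zeta=\min(1,\rho/M)$. Define
$$Z_1=\|\mathbb E_XU-\mathbb E_{q_*}U\|,\qquad Z_2=\mathbb E_X[\zeta\|U\|],$$
$$Z_3=\|\mathbb E_Y[\rho U]-\mathbb E_{p_\theta}U\|,\qquad Z_4=\mathbb E_Y[\rho\zeta\|U\|].$$
Their expectations are bounded as follows.

- $\mathbb EZ_1\le S/\sqrt n\le S\xi^2$.
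- Under both laws $\mathbb E\zeta^2\le2\xi^4$, so $\mathbb EZ_2$ and $\mathbb EZ_4$ are at most $2S\xi^2$ by Cauchy–Schwarz.
- Splitting according to whether $\rho\le Q$ gives $\mathbb EZ_3\le S\sqrt{Q/n}+2S\xi^2\le3S\xi^2$.

By Markov's inequality, $Z=Z_1+\dots+Z_4\le8S\xi$ with probability at least $1-\xi$. Assume this event.

Write $r=s\rho$, where $s=e^{A(\theta)-c}$. For $s\in[1/2,2]$ we have $|1-a_i|\le2\zeta(X_i)$ and $|b_i-s\rho(Y_i)|\le4\rho(Y_i)\zeta(Y_i)$. Therefore
$$\big\|\mathbb E_X[aU]-\mathbb E_Y[bU]-(1-s,\,-s\nabla F(\theta))\big\|\le4Z<1/2 .$$
The first coordinate, $\mathbb E_Xa-\mathbb E_Yb$, thus changes sign on $[1/2,2]$. Its root is the optimal normalizer and satisfies $|1-s|\le4Z$. By (2) and $\|\nabla F(\theta)\|\le2R$, the gradient error is at most $4Z(1+2R)\le64S^2\xi$. ∎

*Proof of Theorem 3.2.* Strong convexity gives $\|\theta^*\|\le\sqrt{2\kappa D}$, and contraction gives $\|\theta_k\|\le2\|\theta^*\|$. Take $R=2\sqrt{2\kappa D}+1$. Since $\nabla K(\theta)=\nabla^2A(\theta)\theta$, the function $K$ is $R$-Lipschitz on the ball of radius $R$.

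(a) Take $\xi=\min\{\delta/J,\ \varepsilon/(64S^2\kappa)\}$, so that $t=O(\ell)$. Suppose $\|\hat\theta_k-\theta_k\|\le\varepsilon$. Then $K(\hat\theta_k)\le H+R$, and Lemma B.2 applies conditionally on the past. Except with probability $\delta/J$,
$$\|\hat\theta_{k+1}-\theta_{k+1}\|\le(1-\eta/\kappa)\varepsilon+\eta\varepsilon/\kappa=\varepsilon .$$
A union bound completes the induction.

(b) Let $s=\varepsilon/(3\sqrt d\,\kappa)$. Consider the $2d$ points $z$ with $\nabla F(z)=\pm se_j$. Each is within $\kappa s\le1$ of $\theta^*$, so $K(z)\le D+R$. Apply Lemma B.2 with $\xi=\min\{\delta/(2d),\ s/(128\sqrt dS^2)\}$. With probability at least $1-\delta$, the gradient error is at most $s/(2\sqrt d)$ at all these points.

Suppose $\|\theta-\theta^*\|>\varepsilon$. Choose $j$ and the sign so that $\pm(\theta-\theta^*)_j\ge\|\theta-\theta^*\|/\sqrt d$. At the corresponding point $z$,
$$\langle\nabla\widehat F_M(z),\theta-z\rangle\ge\frac{s}{2\sqrt d}\|\theta-\theta^*\|-\frac32\kappa s^2>0 .$$
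By convexity, $\widehat F_M(\theta)>\widehat F_M(z)$. So the minimum is attained, and only within distance $\varepsilon$ of $\theta^*$. ∎

### B.3 Proof of Proposition 3.3

By Markov's inequality, with probability at least $3/4$ both
$$\mathbb E_X|\langle\theta,T\rangle|\le8\|\theta\|\qquad\text{and}\qquad\mathbb E_Ye^{\langle\theta,T\rangle}\le8e^{A(\theta)} .$$
Take the weights in (2) at an arbitrary $\theta'$. They satisfy $a_i\in(0,1)$, $b_i\in(0,M)$ and $w:=\mathbb E_Yb=\mathbb E_Xa\in(0,1)$. Jensen's inequality gives
$$\mathbb E_Y[b\langle\theta,T\rangle]\le w\log\frac{8Me^{A(\theta)}}{w}\le A(\theta)+\max(D,\log M)+3 .$$
The last step uses $A+D\ge0$ and $\log8+1/e<3$. Since $\langle\theta,\nabla F(\theta)\rangle=K(\theta)+A(\theta)$, we obtain
$$\langle\theta,\nabla F(\theta)-\nabla\widehat F_M(\theta')\rangle\ge K(\theta)-\max(D,\log M)-3-8\|\theta\| .$$
Dividing by $\|\theta\|$ proves the claim. ∎

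### B.4 Proof of Theorem 4.1

**Lemma B.3 (Spiral).** *For suitable absolute $\kappa_0,C_0$, all $\kappa\ge\kappa_0$ and all $\eta\in(0,1]$, there is a $C^\infty$ function $f$ on $\mathbb R^2$ with $\frac2\kappa I\preceq\nabla^2f\preceq\frac12I$ and the following property. Let $x_*$ be its minimizer and $\Delta=f(0)-f(x_*)$. Then $\Delta>0$, and some iterate $x_k$ of gradient descent from $0$ with step $\eta$ satisfies*
$$B_f(0,x_k)>\gamma_-\Delta,\qquad B_f(x_*,x_k)>2\Delta,\qquad B_f(x_*,0)<C_0\Delta/\log^3\kappa. \tag{8}$$

*Proof.* Define $\omega>0$ by $\kappa=\omega^{-14}e^{\pi/\omega}$. Then
$$\omega=\frac{\pi}{\log\kappa}+O\Big(\frac{\log\log\kappa}{\log^2\kappa}\Big). \tag{9}$$
All estimates below hold for small $\omega$, with absolute constants. Put $\nu=\omega^2+\omega^3$ and $\Lambda=\pi/\omega-1$, so that $e^{-\nu\Lambda}\ge1/2$.

**Prescribed data.** Identify $\mathbb R^2$ with $\mathbb C$. For $u\in[0,\Lambda]$, prescribe a point, a gradient and a value:
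$$x(u)=\int_0^ue^{(-1+i\omega)t}\,dt,\qquad g(u)=-e^{(-\nu+i\omega)u},\qquad\phi(u)=\frac{e^{-(1+\nu)u}}{1+\nu}.$$
Add one more index $*$, with
$$x(*)=\frac1{1-i\omega}+\frac{3i}\omega,\qquad g(*)=0,\qquad\phi(*)=-\omega^4 .$$
Let $G(s,u)=\phi(s)-\phi(u)-\langle g(u),x(s)-x(u)\rangle$, $\mu=\omega^7$ and $L_0=\omega^{-4}e^\Lambda$. We show that for all pairs of indices,
$$G(s,u)\ge L_0^{-1}|g(s)-g(u)|^2+2\mu|x(s)-x(u)|^2. \tag{10}$$

**Pairs on the spiral.** Direct integration gives $G(u+h,u)=e^{-(1+\nu)u}\beta(h)$, where
$$\beta(h)=\int_0^he^{-t}(\cos\omega t-e^{-\nu t})\,dt .$$
For $h<0$,
$$\beta(h)\ge\nu\int_0^{|h|}te^t\,dt\ge(\nu/e)\,e^{|h|}\min(h^2,1).$$

For $t\ge0$, we have $\cos\omega t-e^{-\nu t}\ge P(t):=\nu t-(\omega^2+\nu^2)t^2/2$. On $[0,1]$ we have $P(t)\ge\nu t/2$, so $\int_0^he^{-t}P\ge\nu h^2/(4e)$ for $h\le1$. Moreover, $P$ changes sign once on $(0,\infty)$, and $\int_0^\infty e^{-t}P=\omega^3-\nu^2\ge\omega^3/2$. Hence $\beta(h)\ge\frac12\omega^3\min(h^2,1)$ for all $h\ge0$.

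Combining the two cases,
$$G(s,u)\ge\tfrac14\omega^3e^{-\min(s,u)}\min(|s-u|,1)^2 .$$
We also have $|g(s)-g(u)|\le2\min(|s-u|,1)$ and $|x(s)-x(u)|\le e^{-\min(s,u)}\min(|s-u|,1)$. This gives (10).

**Pairs involving $*$.** Clearly $G(u,*)\ge\omega^4$. Also
$$G(*,u)=-\omega^4+e^{-(1+\nu)u}\beta(\infty)+\frac3\omega e^{-\nu u}\sin\omega u, \tag{11}$$
where $\beta(\infty)=\frac1{1+\omega^2}-\frac1{1+\nu}\in[\omega^3/2,\omega^3]$. The last two terms of (11) are nonnegative. The first of them exceeds $2\omega^4$ for $u\le1$, and the second does for $1\le u\le\Lambda$. So $G(*,u)\ge\omega^4$. Since $|g(u)|\le1$ and $|x(*)-x(u)|\le4/\omega$, (10) follows.

**Interpolation.** Let $\bar g=g-\mu x$ and $\bar\phi=\phi-\frac\mu2|x|^2$. By (10), the corresponding gaps satisfy
$$\bar G(s,u)=G(s,u)-\tfrac\mu2|x(s)-x(u)|^2\ge\tfrac1{2L_0}|\bar g(s)-\bar g(u)|^2 .$$
The function
$$\Psi(y)=\sup_s\Big[\langle y,x(s)\rangle-\bar\phi(s)+\tfrac1{2L_0}|y-\bar g(s)|^2\Big]$$
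is finite and $L_0^{-1}$-strongly convex. By the gap inequality, the supremum at $y=\bar g(u)$ is attained at $s=u$. Hence $x(u)\in\partial\Psi(\bar g(u))$.

The conjugate $\Psi^*$ is therefore convex and $L_0$-smooth, with value $\bar\phi(u)$ and gradient $\bar g(u)$ at $x(u)$. So $f_0=\Psi^*+\frac\mu2|\cdot|^2$ is $\mu$-strongly convex, is $2L_0$-smooth, and interpolates all the data. Its minimizer is $x(*)$.

**Values at the end of the spiral.** We have $g(\Lambda)=e^{-\nu\Lambda}e^{-i\omega}$, $x(\Lambda)=(1-i\omega)^{-1}+O(e^{-\Lambda})$ and $\nu\Lambda=\pi\omega+O(\omega^2)$. Together with (11), this gives
$$\Delta=1+O(\omega^2),\quad G(0,\Lambda)=2-\pi\omega+O(\omega^2),\quad G(*,\Lambda)=3+O(\omega),\quad G(*,0)\le\omega^3. \tag{12}$$

**Discretization.** Since $x'(u)$ is a positive multiple of $-g(u)$, the spiral is a time change of the gradient flow of $f_0$ from $0$. The flow reaches $x(\Lambda)$ at a finite time $t_\Lambda$. Up to that time its speed is at most $1$, and its velocity has total variation at most $\Lambda\sqrt{\nu^2+\omega^2}\le4$.

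Let $L=L_0/\omega^3$, and run gradient descent on $f_0$ with step $\tau=\eta/L$. The update is nonexpansive. The one-step error against the flow is at most $\tau$ times the variation of the velocity during that step. For $k=\lfloor t_\Lambda/\tau\rfloor$ we therefore have
$$|x_k-x(\Lambda)|\le5\tau,\qquad|\nabla f_0(x_k)-g(\Lambda)|\le10\omega^3 .$$
So $B_{f_0}(0,x_k)$ and $B_{f_0}(x(*),x_k)$ are within $O(\omega^2)$ of $G(0,\Lambda)$ and $G(*,\Lambda)$. By (9) and (12), the inequalities (8) hold for a large absolute $C_0$. We enlarge $\kappa_0$ so that $\gamma_->1$.

**Rescaling and smoothing.** Replace $f_0$ by $f_0(\cdot/\sqrt L)$. This turns the step into $\eta$ and preserves (8). The curvature bounds become $\mu/L=e/\kappa$ and $2L_0/L=2\omega^3$. Finally, convolve with a sufficiently narrow smooth mollifier. This preserves the curvature bounds. It also preserves the strict inequalities (8), which involve only the minimizer and finitely many iterates. ∎

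**Lemma B.4 (Realization).** *Let $f$ be $C^\infty$ on $\mathbb R^2$ with $\kappa^{-1}I\preceq\nabla^2f\preceq I$. Let $f^*$ be its conjugate, $x_*$ its minimizer, and $x_j$ its gradient descent iterates from $0$ with step $\eta$. For $N\ge1$, set*
$$q_0(y)\propto\exp\big(-Nf^*(y/\sqrt N)\big),\qquad T(y)=y,\qquad\theta^*=\sqrt Nx_* .$$
*This is a $\kappa$-problem, and $\|\theta_j-\sqrt Nx_j\|\le3\kappa$ for all $j$. Uniformly for $x,z$ in a bounded set,*
$$\mathrm{KL}(p_{\sqrt Nx}\|p_{\sqrt Nz})=NB_f(z,x)+O(\sqrt N). \tag{13}$$

*Proof.* We have $p_{\sqrt Nx}\propto e^{-V}$ with $V(y)=Nf^*(y/\sqrt N)-\sqrt N\langle x,y\rangle$. Here $I\preceq\nabla^2V\preceq\kappa I$, and $V$ has minimum $-Nf(x)$ at $m=\sqrt N\nabla f(x)$. Let $Y$ have this law.

The Brascamp–Lieb (1976) inequality $\operatorname{Cov}(Y)\preceq\mathbb E(\nabla^2V)^{-1}$ gives $\operatorname{Cov}(Y)\preceq I$. For a unit vector $u$, integration by parts gives
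$$\mathbb E[\langle u,Y-\mathbb EY\rangle\,\partial_uV]=1,\qquad\mathbb E(\partial_uV)^2=\mathbb E\,\partial_u^2V\le\kappa .$$
By Cauchy–Schwarz, $\operatorname{Cov}(Y)\succeq\kappa^{-1}I$.

Comparison with Gaussian integrals, and one more integration by parts, give
$$\frac{2\pi}\kappa\le e^{-Nf(x)}\!\int e^{-V}\le2\pi,\qquad\mathbb E\|Y-m\|^2\le\mathbb E\langle\nabla V,Y-m\rangle=2. \tag{14}$$
Thus $|A(\sqrt Nx)-N(f(x)-f(0))|\le\log\kappa$ and $\|\nabla A(\sqrt Nx)-\sqrt N\nabla f(x)\|\le\sqrt2$. These imply (13), and also $\|\nabla F(\sqrt Nx)-\sqrt N\nabla f(x)\|\le3$.

The errors $e_j=\|\theta_j-\sqrt Nx_j\|$ therefore satisfy $e_0=0$ and $e_{j+1}\le(1-\eta/\kappa)e_j+3\eta$. So $e_j\le3\kappa$. ∎

We also use Le Cam's two-point bound. Suppose two problems have curves at Hausdorff distance at least $2s$, and their sample laws are at total variation distance at most $\epsilon$. Then every estimator has error at least $s$, with probability at least $(1-\epsilon)/2$, on one of them.

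*Proof of Theorem 4.1.* Take $f$ and $k$ from Lemma B.3. Constants below may depend on $\kappa$ and $\eta$.

**A second function.** By (8), $k\ge1$ and $x_k\ne x_*$. So $f(x_0)>\dots>f(x_k)>f(x_*)$, and these points are distinct. Choose $\gamma\in(\gamma_-,2)$ and a closed disc $\mathcal B$ centered at $x_k$ that excludes $x_0,\dots,x_{k-1}$ and $x_*$, such that
$$B_f(z,x)>\gamma\Delta\qquad\text{for all }x\in\mathcal B,\ z\in\{0,x_*\}. \tag{15}$$
Let $\chi$ be a smooth bump supported in the interior of $\mathcal B$, with $\chi(x_k)=1$. Put
$$\tilde f(x)=f(x)+\langle w,x-x_k\rangle\chi(x).$$
For all small $w$, we have $\kappa^{-1}I\preceq\nabla^2\tilde f\preceq I$, and (15) holds for $\tilde f$. The quantities $x_*$, $\Delta$ and $B_f(x_*,0)$ are unchanged.

The iterates of $\tilde f$ agree with those of $f$ up to step $k$, and the next one is $x_{k+1}-\eta w$. The closure of the polygon through the $x_j$ has area zero. We can therefore fix a small $w$ for which $x_{k+1}-\eta w$ is at some distance $d_0>0$ from it.

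Apply Lemma B.4 to $f$ and $\tilde f$ with $N=(D-D^{2/3})/\Delta$. By (13), both divergences equal $D-D^{2/3}+O(\sqrt D)$. Part (c) follows from (8) and (13). The two MLE curves are at Hausdorff distance at least $d_0\sqrt N-6\kappa$.

**Part (a).** The maps $\nabla f$ and $\nabla\tilde f$ are bijections of $\mathbb R^2$ that agree outside $\mathcal B$. They therefore map $\mathcal B$ onto the same compact set $\mathcal Y$, and $f^*=\tilde f^*$ outside $\mathcal Y$.

For $z\in\{0,x_*\}$, the law $p_{\sqrt Nz}$ has unnormalized density
$$\pi_z(y)=\exp\big(-N[f^*(u)-\langle z,u\rangle+f(z)]\big),\qquad u=y/\sqrt N .$$
Define $\tilde\pi_z$ in the same way from $\tilde f$. At $u=\nabla f(x)$, the bracket equals $B_f(z,x)$.

Hence $\pi_z=\tilde\pi_z$ outside $\sqrt N\mathcal Y$. On that set, which has area $O(N)$, both are at most $e^{-N\gamma\Delta}$ by (15). By (14), both have total mass at least $2\pi/\kappa$. So the two noise laws are within total variation distance $O(Ne^{-N\gamma\Delta})$, and so are the two data laws.

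Since $\gamma>\gamma_-$, the joint laws of $e^{\gamma_-D}$ samples from each are at distance $o(1)$. Le Cam's bound proves (a).

**Part (b).** By Lemma B.4 and (15), $K(\theta_k)\ge(\gamma-o(1))D$ and $\|\theta_k\|=O(\sqrt D)$. Apply Proposition 3.3 at $\theta=\theta_k$ to the batch used in step $k$. With probability at least $3/4$,
$$\|\hat\theta_{k+1}-\theta_{k+1}\|+\|\hat\theta_k-\theta_k\|\ge\eta\|\nabla\widehat F_M(\hat\theta_k)-\nabla F(\theta_k)\|=\Omega(\sqrt D).$$
The index $k$ does not depend on $D$, so (b) holds for small enough $c_0$. ∎

### B.5 Proof of Theorem 4.2

Let
$$\Sigma=\kappa^{-1}\operatorname{diag}(1,2),\quad R=\sqrt{2\kappa D/3},\quad\theta^*=(R,R),\quad w=(-1,1),\quad h=R/50 .$$
The assumptions give $R\ge100D$, so $h\ge D+1$. Also $h\ge\sqrt{\kappa D}/62$.

**The two problems.** The first noise is the law of $Z\sim\mathcal N(0,\Sigma)$. The second is the law of $Z+\xi w$, where $\xi$ is an independent Bernoulli variable with mean $\epsilon=1/(1+e^h)$. Their log-partition functions are
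$$A(\theta)=\tfrac12\theta^\top\Sigma\theta,\qquad\tilde A(\theta)=A(\theta)+\psi(\langle w,\theta\rangle),\qquad\psi(z)=\log(1-\epsilon+\epsilon e^z).$$
Since $0\le\psi''\le1/4$ and $\|w\|^2=2$, both are $\kappa$-problems.

Because $\langle w,\theta^*\rangle=0$, tilting by $\theta^*$ shifts $Z$ and leaves the law of $\xi$ unchanged. So the two problems have the same ratio function and the same divergence $3R^2/(2\kappa)=D$. Their noise laws are within total variation distance $\epsilon\le e^{-h}$, and so are their data laws. With at most $e^h/6$ samples from each, the joint laws are within $1/3$.

**The first curve.** Let $s_j=(1-\eta/\kappa)^j$. Then
$$\langle w,\theta_j\rangle=R\big(s_j-(1-2\eta/\kappa)^j\big)\ge R(s_j-s_j^2).$$
Some $s_j$ lies in $[0.4,0.6]$, and there $\langle w,\theta_j\rangle\ge0.24R$.

**The second curve.** Its objective is $\tilde F(\theta)=F(\theta)+\psi(z)-\epsilon z$, where $z=\langle w,\theta\rangle$. By descent and convexity, $\tilde F\le D$ on the whole curve. For $z\ge0$ we have $\psi(z)-\epsilon z\ge z/2-h-1$. Hence everywhere on the curve
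$$z\le2(D+h+1)\le4h=0.08R .$$

The two curves are therefore at Hausdorff distance at least $0.16R/\sqrt2=0.08\|\theta^*\|$. Le Cam's bound completes the proof. ∎
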